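# Width Sets the Exponent: Scaling Laws for Randomly Sketched Multiclass Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cross-entropy scaling law of logistic regression when $K$ classes with frequencies $\pi_i\propto i^{-\alpha}$, $\alpha>1$, are randomly sketched onto the unit sphere of $\mathbb R^m$. For gradient flow and for online SGD, our upper and lower bounds match up to constants that are uniform over all widths $m\ge2$. Unlike the laws known for sketched regression, this law is not a sum of a width term and a time term. Instead, the width changes the *time exponent*, from $1-1/\alpha$ to an explicit $\beta_m<1-1/\alpha$.

The law for orthogonal classes survives to polynomial times exactly when $m\gtrsim\log K$. The compute-optimal width is logarithmic, and it improves the compute exponent of PCA truncation from $(\alpha-1)/(\alpha+1)$ to $(\alpha-1)/\alpha$. Finally, we identify the best time exponent that gradient flow can sustain with any normalized feature map of width $m$, learned or fixed.

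## 1 Introduction

Empirical scaling laws describe the loss of a network as a function of its size and training time [KMH+20, HBM+22]. The standard theoretical model of size is a random sketch: the learner sees only $m$ random linear measurements of its input. In linear regression this gives laws of the form $m^{-a}+t^{-b}$ [MRS22, BAP24, PPXP24, LWK+24]. The width determines where the loss curve levels off, while its slope is a property of the data.

Tsiolis, Wu, Thrampoulidis and Erdogdu [TWTE26] developed a counterpart for the cross-entropy loss with many classes. For orthonormal class means and power-law frequencies, they proved that after an initial plateau gradient flow has risk

$$\mathcal R(t)\asymp(\log K)^{2-1/\alpha}\,t^{-(1-1/\alpha)}.\tag{1}$$

They also observed that a Gaussian sketch keeps the classes separable, and so need not create an approximation error. They therefore controlled model size by PCA, which discards all but $m$ classes.

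A softmax layer in practice keeps every class, and often has far more classes than dimensions. The class means are then not orthogonal, and the class-wise dynamics do not decouple. This leaves a basic question open:

*How does width enter the cross-entropy scaling law when all classes share a space whose dimension is much smaller than their number?*

### 1.1 Our Contributions

1. **A scaling law for every width.** In Section 2.1 we prove that, under a normalized Gaussian sketch,
$$\mathcal R(t)\asymp\big(\log K+\min\{m,\log K\}\,t^{\nu}\big)^{2-1/\alpha}\,t^{-(1-1/\alpha)}$$
for an explicit $\nu\asymp1/m$. At fixed width, the time exponent becomes
$$\beta_m=\frac{\alpha-1}{\alpha+\frac{4\alpha-2}{(\alpha-1)(m-1)}}.$$

2. **A limit for learned features.** In Section 2.3 we show that feature learning does not remove the effect. Under gradient flow, no network with a normalized last layer of width $m$ sustains an exponent above
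$$\beta_m^\star=\frac{\alpha-1}{\alpha+\frac4{m-1}}.$$
A suitable fixed embedding attains this exponent.

3. **Compute-optimal scaling.** In Section 3 we show that under a budget $\mathcal C=mKt$, the optimal width is $m\asymp\log K$. The resulting risk is of order $(\log K)^{3-2/\alpha}(K/\mathcal C)^{1-1/\alpha}$.

4. **Online SGD.** In Section 4 we prove the same laws for averaged SGD with a constant learning rate, and for the last iterate with a logarithmically small one.

### 1.2 Related Work

**Neural scaling laws.** The closest work is [TWTE26], whose label distribution, loss, initialization and compute model we adopt. Its Appendix A.3 treats random unit means as a perturbation of orthogonal ones. To follow (1) until $k$ classes are recovered, it requires dimension $\gtrsim k^{2\alpha}\log K$. We reduce this to $\log k+\log\log K$ and determine the law in all smaller dimensions.

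Chen et al. [CZL+26] prove an additive law for sketched softmax regression with Gaussian inputs and a fixed number of classes. Cabannes et al. [CDB24] obtain an additive law for the zero-one error of outer-product memories with random embeddings. Benhaim et al. [BBK26] analyze cross-entropy dynamics for one-hot bigrams, and ask whether a width much smaller than the vocabulary changes the scaling. Softmax layers also produce a one-third time exponent through inputs near decision boundaries [LLPG26, KTR26], a mechanism that does not involve class frequencies. In [SK22], exponents depend on the dimension of the data, whereas here they depend on the width of the model.

**Geometry and dynamics of classification.** Jiang et al. [JZW+24] study margin-maximizing configurations with more classes than dimensions. Our capacity bound adapts the polytope approximation argument of Dudley [Dud74] and Bronshtein and Ivanov [BI75]. Our upper bound uses a fractional-power union bound in the style of Gallager [Gal65]. To pass from geometry to dynamics we use standard convex comparison inequalities [SST10, PZTT25]. The last-iterate argument follows [SZ13, ASSK25, GCKP25].

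### 1.3 Preliminaries

**Notation.** Write $L=\log K$ and $D=m-1$. Matrix norms are Frobenius unless marked otherwise. We fix $\alpha>1$ and a failure probability $\delta\in(0,1)$. The constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\alpha$ and $\delta$ unless we say otherwise. The number of classes $K$ is sufficiently large in terms of the same parameters.

**Problem setup.** The label $y\in[K]$ has law $\pi_i=i^{-\alpha}/\sum_{j\le K}j^{-\alpha}$. Let $\mu_1,\dots,\mu_K\in\mathbb R^d$ be orthonormal, and let $S\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries. The normalized sketched means
$$u_i=S\mu_i/\|S\mu_i\|$$
are independent and uniform on $\mathbb S^{m-1}$. In the noiseless model the input is $x=u_y$. For $W=[w_1,\dots,w_K]\in\mathbb R^{m\times K}$, set
$$p_i(x)=\frac{e^{\langle w_i,x\rangle}}{\sum_je^{\langle w_j,x\rangle}},\qquad \ell_i(W)=-\log p_i(u_i),\qquad \mathcal R(W)=\sum_i\pi_i\ell_i(W).$$
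Class $i$ is *recovered* if $p_i(u_i)\ge1/2$. Define
$$\gamma=\frac{(\alpha-1)D}2,\qquad \nu=\frac{\alpha-1}{\alpha\gamma+2\alpha-1}.$$
Then $\nu\asymp1/m$, $\ \nu\le\min\{1/2,\,2/(\alpha D)\}$, and
$$\beta_m=\gamma\nu=(1-1/\alpha)-(2-1/\alpha)\nu.\tag{2}$$

## 2 Population Gradient Flow

Let $\dot W=-\nabla\mathcal R(W)$ with $W(0)=0$, and write $\mathcal R(t)=\mathcal R(W(t))$. The $u_i$ are distinct unit vectors, so $\inf\mathcal R=0$ for every $m\ge2$. Any effect of the width is therefore an effect on optimization.

### 2.1 The Noiseless Case

**Theorem 1 (Scaling Law for Every Width).** *Let*
$$r(t)=\log K+\min\{m,\log K\}\,t^\nu.$$
*There is $c_1>0$ such that, for each $m\ge2$ and each $t\le c_1K^\alpha\log K$, with probability at least $1-\delta$,*
$$\mathcal R(t)\asymp\begin{cases}\log K,&0\le t\le\log K,\\[1mm] r(t)^{2-1/\alpha}\,t^{-(1-1/\alpha)},&\log K\le t\le c_1K^\alpha\log K.\end{cases}$$
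*The constants do not depend on $m$, $K$ or $t$.*

Thus the whole effect of the sketch is to replace $\log K$ in (1) by $r(t)$.

**Corollary 2 (Critical Width).** *In the second range of Theorem 1, the orthogonal law (1) holds at time $t$ whenever $m\gtrsim\log t$. In particular, it holds at every such time if $m\gtrsim\log K$. If $m=o(\log K)$ and $t=K^b$ for a fixed $b\in(0,\alpha]$, the risk exceeds (1) by a diverging factor.*

At fixed width, we can follow the flow until a constant fraction of all classes is recovered.

**Theorem 3 (Phases at Fixed Width).** *Fix $m\ge2$ and let constants depend on it. Put $T_1=K^{\alpha/(1-\nu)}$ and $T_2=c_2K^{\alpha+4/D}$, with $c_2>0$ sufficiently small. For each $t\le T_2$, with probability at least $1-\delta$,*
$$\mathcal R(t)\asymp\begin{cases}\log K,&0\le t\le\log K,\\ (\log K)^{2-1/\alpha}t^{-(1-1/\alpha)},&\log K\le t\le(\log K)^{1/\nu},\\ t^{-\beta_m},&(\log K)^{1/\nu}\le t\le T_1,\\ (K/t)^{\gamma/(\gamma+2)},&T_1\le t\le T_2.\end{cases}$$
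*In the last two phases, the number of recovered classes is of order $\mathcal R(t)^{-1/(\alpha-1)}$.*

For $\alpha=2$, the three successive exponents are $\frac12$, $\frac{m-1}{2m+4}$ and $\frac{m-1}{m+3}$. In the third phase, recovering $k$ classes then takes time of order $k^{2+6/(m-1)}$. With orthogonal means it takes time $k^2\log K$.

The proofs are in Appendix A. The exponent $\beta_m$ comes from balancing three costs. Suppose that $n$ classes have weights of size $r$ and the remaining weights are negligible.

- **Resolution.** Such weights can recover only about $r^{D/2}$ classes. The others contribute at least a constant times $r^{-\gamma}$.
- **Interference.** A class with negligible weight faces a competing logit of order $r$. Together, these classes contribute $rn^{1-\alpha}$.
- **Time.** Gradient flow behaves as though it paid a penalty $\|W\|^2/t=nr^2/t$.

Equating the three gives $r=t^\nu$ and risk $t^{-\beta_m}$. The main difficulty in attaining this balance is that some pairs of frequent classes are unusually close. We separate them by a multiscale correction to the weights $w_i\propto u_i$.

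### 2.2 The Noisy Case

**Proposition 4 (Noise and Unequal Norms).** *Let $x=a_yu_y+\xi$, where $a_i\in[1/2,2]$ and, given the sketch, $\mathbb E[e^{\langle v,\xi\rangle}\mid y]\le e^{\sigma^2\|v\|^2/2}$ for all $v\in\mathbb R^m$. Then Theorem 1 holds for gradient flow on the risk of this model, at each time in its range with $\sigma\,r(t)\le1$.*

When $m\ge C\log K$, all the norms $\|S\mu_i\|$ lie in $[1/2,2]$ with high probability. The proposition then covers the unnormalized Gaussian sketch of the mixture in [TWTE26], with $\sigma$ equal to $\|S\|_{\rm op}$ times the original noise level.

### 2.3 Learned Features

Now let $(x,y)$ have any distribution whose label marginal is $\pi$. Let the logits be $W^\top\phi_\theta(x)$, where $\phi_\theta$ is any parametrized map into the unit ball of $\mathbb R^m$. We train $(W,\theta)$ jointly by gradient flow on the cross-entropy risk, from $W(0)=0$ and any $\theta(0)$. The only property of this flow that the lower bound uses is
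$$\int_s^{s'}\|\dot W\|^2\le\mathcal R(s)-\mathcal R(s')\qquad(s\le s').\tag{3}$$

**Theorem 5 (Best Exponent at Width $m$).** *Fix $m\ge2$ and $b\in(\beta_m^\star,1)$, and let constants depend on them.*

1. *Let $C\le t\le cK^{\alpha+4/D}$. If $\mathcal R(s)\le As^{-b}$ for all $s\in(0,t]$, then $A\gtrsim t^{\,b-\beta_m^\star}$.*
2. *There are fixed unit vectors $u_1,\dots,u_K$ for which gradient flow on $W$ in the noiseless model satisfies $\mathcal R(t)\lesssim(\log K)^8\,t^{-\beta_m^\star}$ for all $1\le t\le K^{\alpha+4/D}$.*

Since $\beta_m<\beta_m^\star<1-1/\alpha$, a good embedding improves on a random one. No embedding of fixed width restores the orthogonal exponent over polynomially long times.

## 3 Compute-Optimal Scaling Laws

Following [TWTE26], we charge $\mathcal C=mKt$ for training and do not charge for applying the sketch.

**Corollary 6 (Compute-Optimal Width).** *Fix $b\in(0,\alpha]$, let constants depend on it, and suppose $K^b\le\mathcal C/K\le K^\alpha$. The minimum over $m$ of the rate in Theorem 1 at time $t=\mathcal C/(mK)$ is of order*
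$$(\log K)^{3-2/\alpha}\,(K/\mathcal C)^{1-1/\alpha}.$$
*A width attains this order if and only if $m\asymp\log K$.*

Under PCA truncation, the optimal width is polynomial in $\mathcal C/K$ and the optimal risk is $(\log K)^{2\alpha/(\alpha+1)}(K/\mathcal C)^{(\alpha-1)/(\alpha+1)}$ [TWTE26]. In the noiseless model, a sketch that ignores the data is therefore better by a power of the budget. The exponent $1-1/\alpha$ is also the rate at which the probability of an unseen label decays with the sample size [Hut21].

## 4 Online Stochastic Gradient Descent

In the noiseless model, draw independent labels $y_s\sim\pi$ and set
$$W^{(0)}=0,\qquad W^{(s+1)}=W^{(s)}-\eta\nabla\ell_{y_s}(W^{(s)}),\qquad \overline W=\frac1{T+1}\sum_{s=0}^TW^{(s)}.$$

**Theorem 7 (Scaling Law for SGD).** *Let $0<\eta\le1/2$, $T\ge1$ and $t=\eta T$. Theorems 1 and 3 hold with $\overline W$ in place of $W(t)$, the probability now being over the sketch and the samples. If also $\eta\le1/\log(eT)$, they hold for the last iterate $W^{(T)}$.*

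Taking $\eta=1/2$ shows that averaged SGD attains the rate of Corollary 6 at cost $mKT\asymp\mathcal C$. The proof, in Appendix C, does not require SGD to stay near the gradient flow. This is why the learning rate need not shrink polynomially with the horizon.

## 5 Conclusion

When many classes share a narrow space, the risk has no approximation floor, but large weights are needed to tell the classes apart. The time needed to build these weights changes the scaling exponent. For a random sketch, the effect disappears at logarithmic width.

Several cases remain open. We assume $\alpha>1$, and for $m\ll\log K$ we assume that the sketch is normalized. Our probability statements hold at each given time, not simultaneously at all times. We do not describe the risk once $\sigma r(t)\gg1$, nor the final convergence after a constant fraction of the classes has been recovered.

## A Proofs for Population Gradient Flow

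Each proof intersects a bounded number of events, and we rescale $\delta$ without comment. We use two elementary facts about the prior. First, $\sum_{i>k}\pi_i\lesssim k^{1-\alpha}$ for every real $k>0$. Second, an unrecovered class has loss at least $\log2$, so
$$\text{at most }k\le K/2\text{ classes are recovered}\quad\Longrightarrow\quad\mathcal R(W)\gtrsim(k+1)^{1-\alpha}.\tag{4}$$

### A.1 Reduction to a Static Problem

**Lemma 8 (Comparison).** *Let $\mathcal R$ be convex, smooth and nonnegative. For any $U$, put $F=\mathcal R(U)+\|U\|^2/(2t)$. Gradient flow from zero satisfies $\mathcal R(t)\le F$ and $\|W(t)\|^2\le8tF$.*

*Proof.* Convexity gives $\frac{d}{ds}\frac12\|W(s)-U\|^2\le\mathcal R(U)-\mathcal R(s)$. The risk is non-increasing, so integration yields
$$\tfrac12\|W(t)-U\|^2+t\mathcal R(t)\le tF.$$
Both claims follow, since $\|U\|^2\le2tF$. ∎

It therefore suffices to construct one good matrix $U$, and to show that no matrix of comparable norm is much better.

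### A.2 Lower Bounds from the Mean Width

Let $\zeta$ be uniform on $\mathbb S^{m-1}$. For nonempty $I\subset[K]$, define
$$\omega_I(W)=\mathbb E\max_{i\in I}\langle w_i,\zeta\rangle,\qquad\omega=\omega_{[K]}.$$
Adding the same vector to every column changes neither $\omega_I$ nor the probabilities $p_i$.

We use Urysohn's inequality [Sch14]. If $Q\subset\mathbb R^m$ is a convex body and $B$ is the unit ball, then
$$\operatorname{vol}Q\le\Big(\mathbb E\max_{z\in Q}\langle z,\zeta\rangle\Big)^m\operatorname{vol}B.$$

**Lemma 9 (Capacity of a Softmax).** *There is a universal $C_1\ge1$ with the following property. If each $i\in I$ has a point $x_i\in B$ with $p_i(x_i)\ge1/2$, then*
$$|I|\le\big(C_1\max\{1,\omega_I/D\}\big)^{D/2}.$$

*Proof.* Class $i$ has the largest logit at $x_i$, and $x_i\ne0$ because $K\ge3$. Normalizing $x_i$ can only increase $p_i(x_i)$, so assume $\|x_i\|=1$. Translate the columns so that $P=\operatorname{conv}\{w_i:i\in I\}$ contains the origin. Set
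$$s=\max\{D,\omega_I\},\qquad Q=B+P/s,\qquad z_i=x_i+w_i/s,\qquad\varepsilon=\sqrt{D/s}\le1.$$
Then $B\subset Q$, and $\operatorname{vol}Q\le2^m\operatorname{vol}B$ by Urysohn's inequality. The point $z_i$ maximizes $\langle\cdot,x_i\rangle$ over $Q$, so it lies on $\partial Q$.

Let $J\subset I$ be maximal subject to the points $z_i$, $i\in J$, being more than $\varepsilon$ apart. The balls of radius $\varepsilon/2$ about these points are disjoint. Since $B\subset Q$, the gauge of $Q$ is 1-Lipschitz, so the balls lie between $(1-\varepsilon/2)\partial Q$ and $(1+\varepsilon/2)\partial Q$. That shell has volume at most $m\varepsilon(3/2)^D\operatorname{vol}Q$. Hence
$$|J|\le4m\,(6/\varepsilon)^D.$$

Suppose $j\in I$ and $\|z_i-z_j\|\le\varepsilon$. Using $\langle w_j-w_i,x_j\rangle\ge0$ and $\langle v,v'\rangle\le\|v+v'\|^2/4$, we get
$$\langle w_i-w_j,x_i\rangle\le\langle w_i-w_j,x_i-x_j\rangle\le\frac s4\|z_i-z_j\|^2\le\frac D4.$$
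Thus $p_j(x_i)\ge e^{-D/4}/2$. Probabilities sum to one, so each $i$ has at most $2e^{D/4}$ such indices $j$. By maximality of $J$,
$$|I|\le8m\,6^De^{D/4}(s/D)^{D/2}.\qquad∎$$

Recovering many classes thus requires a large mean width. The next lemma shows what a large mean width costs.

**Lemma 10 (Interference).** *For every $n\in[K]$ and every $W$,*
$$\mathcal R(W)\ge\pi_n\big(nL-\sqrt n\,\|W\|\big).\tag{5}$$
*There is $C_2$ such that, for each $n$ with $C_2^m\le n\le K$, with probability at least $1-\delta$, every $W$ also satisfies*
$$\mathcal R(W)\ge\pi_n\big(n\,\omega(W)/4-\sqrt n\,\|W\|\big).\tag{6}$$

*Proof.* Centering the columns does not increase $\|W\|$, so assume $\sum_jw_j=0$. Let $\Phi(x)=\log\sum_je^{\langle w_j,x\rangle}$. The losses are nonnegative, so Cauchy–Schwarz gives
$$\mathcal R(W)\ge\pi_n\sum_{i\le n}\ell_i(W)\ge\pi_n\Big(\sum_{i\le n}\Phi(u_i)-\sqrt n\,\|W\|\Big).$$
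Jensen's inequality gives $\Phi\ge L$, which proves (5).

For (6), use $\Phi\ge h$, where $h(x)=\max_j\langle w_j,x\rangle$ is nonnegative and sublinear. For each $j$,
$$\omega\ge\mathbb E\langle w_j,\zeta\rangle_+\ge\frac{\|w_j\|}{4\sqrt m}.$$
So $h$ is Lipschitz with constant $4\sqrt m\,\omega$.

For unit $x$, let $p=\mathbb P(\langle u_1,x\rangle\ge1/2)$. The sphere has a 1-net with at most $3^m$ points, so $p\ge3^{-m}$. Define
$$v(x)=\frac1{np}\sum_{i\le n}\mathbf 1\{\langle u_i,x\rangle\ge1/2\}\,u_i.$$
By symmetry, $v(x)$ has mean $\lambda x$ for some $\lambda\ge1/2$. Its total variance is at most $1/(np)$. By Markov's inequality, with probability at least $1-\delta$,
$$\mathbb E_\zeta\|v(\zeta)-\lambda\zeta\|\le\delta^{-1}\sqrt{3^m/n}\le\frac1{16\sqrt m},$$
provided $C_2$ is large. This event does not involve $W$. On it, sublinearity gives
$$\frac1n\sum_{i\le n}h(u_i)\ge\mathbb E_\zeta\,h(v(\zeta))\ge\lambda\omega-\frac\omega4\ge\frac\omega4.\qquad∎$$

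### A.3 Separating Close Classes

For unit $x$, the distance $\|u_1-x\|$ has density
$$s^{D-1}(1-s^2/4)^{(D-2)/2}\Big/\int_0^\pi\sin^{D-1}\vartheta\,d\vartheta.$$
The denominator is at least $2/D$, so the density is at most $Ds^{D-1}$ on $[0,1]$. Consequently, for all $s,\varepsilon>0$,
$$\mathbb P(\|u_1-x\|\le s)\le s^D,\qquad\mathbb E\,e^{-D\|u_1-x\|^2/\varepsilon^2}\le\frac{\Gamma(D/2+1)}{D^{D/2}}\,\varepsilon^D\le\varepsilon^D.\tag{7}$$

Fix $\varepsilon\in(0,1]$ and put $k_a=(4^a\varepsilon)^{-D}$. Class $j$ has *generation* $a\ge0$ if $k_{a+1}<j\le k_a$. Higher generations are more frequent, and classes $j>k_0$ have no generation. For a differentiable function $f$, write
$$\mathcal B_f(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle.$$

**Lemma 11 (Separating Potential).** *Fix an integer $q\ge2$, let $\Lambda=4q^2(q+1)$, and let constants depend on $q$. There are a random $C^1$ function $f:\mathbb R^m\to\mathbb R$ and a random set of classes, called exposed, with the following properties. Put*
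$$\Delta_{ij}=\mathcal B_f(u_i,u_j)+(\Lambda+2)\|u_i-u_j\|^2.$$

*(a) For all $i\ne j$, $\ \Delta_{ij}\ge\|u_i-u_j\|^2$. If $\max\{i,j\}$ has generation $a$ and is not exposed, then $\Delta_{ij}\ge\|u_i-u_j\|^2+2^a\varepsilon^2/4$.*

*(b) A given class of generation $a$ is exposed with probability at most $C^D2^{-(q-1)aD}$.*

*(c) With probability at least $1-\delta$, $\ \sup|f|+\sup\|\nabla f\|\le C$.*

*Proof.* **Construction.** Let $s_j=\min_{i<j}\|u_i-u_j\|$, with $s_1=\infty$. A class $j$ of generation $a$ is *isolated* if $s_j>2^a\varepsilon$. Otherwise it has *type* $(a,b)$, where $b\ge0$ is the integer with
$$2^{a-b-1}\varepsilon<s_j\le2^{a-b}\varepsilon.$$
Attach to this type the radii $\tau=2^{a-b-1}\varepsilon$ and $\rho=2^{a+b}\varepsilon$. They satisfy $2\tau\le\rho$ and $2\tau\rho=4^a\varepsilon^2$.

Call $j$ *protected* if $b\le qa$ and at most $2q^2$ classes of its type, counting $j$, lie within distance $2\rho$ of $u_j$. A class $j\le k_0$ that is neither isolated nor protected is *exposed*.

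For protected $j$, let $\psi_j(x)=g(\|x-u_j\|)$, where $g=0$ on $[\rho,\infty)$ and
$$g'(z)=\begin{cases}z(\rho-\tau)/\tau,&0\le z\le\tau,\\ \rho-z,&\tau\le z\le\rho.\end{cases}$$
Then $\psi_j$ has a Lipschitz gradient, $|\psi_j|\le\rho^2$ and $\|\nabla\psi_j\|\le\rho$. Define
$$f=\sum_{j\text{ protected}}2^{-a(j)}\psi_j,$$
where $a(j)$ is the generation of $j$.

Any point lies in the supports of at most $2q^2$ of the $\psi_j$ of each type, because their centers are all within $2\rho$ of one of them. Hence, for every $x$,
$$\sum_j2^{-a(j)}\mathbf 1\{x\in\operatorname{supp}\psi_j\}\le2q^2\sum_{a\ge0}(qa+1)2^{-a}=\Lambda.\tag{8}$$

**Proof of (a).** The function $\tilde\psi_j=\psi_j+\frac12\|\cdot-u_j\|^2$ is radial about $u_j$. Its radial derivative $\tilde g'(z)$ equals $z\rho/\tau$ on $[0,\tau]$, equals $\rho$ on $[\tau,\rho]$, and equals $z$ afterwards. This is nonnegative and non-decreasing, so $\tilde\psi_j$ is convex.

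Along any line, the second derivative of $\psi_j$ is therefore at least $-1$ almost everywhere, and it vanishes off the support. By (8), $f$ and each of its partial sums satisfy
$$\mathcal B(x,x')\ge-\tfrac\Lambda2\|x-x'\|^2.$$
Thus $\Delta_{ij}\ge2\|u_i-u_j\|^2$. This proves the first claim, and also the second when the larger index is isolated.

Now let $j$ be protected and $i<j$, so that $z_0=\|u_i-u_j\|>\tau$. We have
$$\mathcal B_{\tilde\psi_j}(u_i,u_j)=\int_0^{z_0}\tilde g'(z)\,dz,\qquad\mathcal B_{\tilde\psi_j}(u_j,u_i)=\int_0^{z_0}\big(\tilde g'(z_0)-\tilde g'(z)\big)\,dz.$$
Both integrands are nonnegative, and the interval $[0,\tau]$ contributes at least $\rho\tau/2$ to each integral. Separating $2^{-a}\psi_j$ from the rest of $f$, we find that both $\mathcal B_f(u_i,u_j)$ and $\mathcal B_f(u_j,u_i)$ are at least
$$2^{-a}\frac{\rho\tau}2-\frac{\Lambda+1}2z_0^2=\frac{2^a\varepsilon^2}4-\frac{\Lambda+1}2z_0^2.$$
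This completes (a).

**Proof of (b).** Fix $j$ of generation $a$ and condition on $u_j$. By (7), the probability that $j$ has a type with $b>qa$ is at most $k_a(2^{a-qa}\varepsilon)^D\le2^{-qaD}$.

Next fix $b\le qa$ and write $s=2\tau$. Then
$$k_as^D\le2^{-aD},\qquad k_a^2(3\rho s)^D=3^D4^{-aD}.$$
Suppose more than $2q^2$ classes of type $(a,b)$ lie within $2\rho$ of $u_j$. Join each to its nearest earlier class. This gives more than $2q^2$ distinct edges of length at most $s$. All their endpoints have index at most $k_a$ and lie within $3\rho$ of $u_j$.

Such a graph has a matching with more than $q$ edges or a vertex of degree more than $q$. Otherwise, the at most $2q$ vertices of a maximal matching would cover all edges and meet at most $2q^2$ of them. So one of three configurations occurs. We bound the probability of each by (7) and a union bound over its vertices.

- There are $q$ disjoint edges avoiding $j$. This has probability at most $\big(k_a^2(3\rho s)^D\big)^q$.
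- There is a star with center $j$ and $q$ leaves. This has probability at most $(k_as^D)^q$.
- There is a star with $q$ leaves that avoids $j$. This has probability at most $k_a^2(3\rho s)^D(k_as^D)^{q-1}$.

Each bound is at most $3^{qD}2^{-qaD}$. Summing over the $qa+1\le q2^a$ values of $b$ proves (b).

**Proof of (c).** Put $\theta=2/(q+1)$. By (7), for $c_0\le1$,
$$\mathbb P\big(s_j<c_0\,j^{-(2+\theta)/D}\text{ for some }j\big)\le c_0\sum_jj^{-1-\theta}.$$
Choose $c_0$ so that this is at most $\delta$. Outside this event, a protected class of generation $a$ has $s_j\ge c_0(4^a\varepsilon)^{2+\theta}$. Hence
$$\rho\le4^a\varepsilon^2/s_j\le c_0^{-1}4^{-a}\varepsilon^{-\theta}.$$
The condition $b\le qa$ gives $\rho^\theta\le4^a\varepsilon^\theta$. Multiplying the two bounds yields $\rho^{1+\theta}\le1/c_0$. Now (8) bounds $|f|$ and $\|\nabla f\|$ by $\Lambda/c_0^2$. ∎

### A.4 Construction of the Comparator

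**Lemma 12 (Comparator).** *Let $\varepsilon\in(0,1]$ and $n\in[K]$, and put $M=C_3(L+D\varepsilon^{-2})$ for a sufficiently large constant $C_3$. With probability at least $1-\delta$, there is a matrix $U$ with at most $n$ nonzero columns, each of norm at most $2M$, such that*
$$\mathcal R(U)\le(C_4\varepsilon)^{2\gamma}+3M\sum_{i>n}\pi_i+K^{-\alpha}.$$
*Here $C_4\ge1$ is a constant.*

*Proof.* **The weights.** Apply Lemma 11 with $q=\lceil4\alpha\rceil+1$. Set $\kappa=32\alpha^2D/\varepsilon^2$ and
$$v_j=\kappa\nabla f(u_j)+\lambda_ju_j,\qquad\lambda_j=M-\alpha\log j+\kappa\big(f(u_j)-\langle\nabla f(u_j),u_j\rangle\big).$$
On the event in Lemma 11(c), a large $C_3$ ensures that
$$\lambda_j\ge2\kappa(\Lambda+2),\qquad\|v_j\|\le2M,\qquad\langle v_j,u_j\rangle\ge(\alpha+1)L.$$
For unit $x$ we have $\langle u_j,x\rangle=1-\frac12\|x-u_j\|^2$. Therefore
$$\langle v_j,x\rangle=M+\kappa f(x)-\alpha\log j-\kappa\mathcal B_f(x,u_j)-\frac{\lambda_j}2\|x-u_j\|^2,$$
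and so
$$e^{\langle v_j-v_i,u_i\rangle}\le(i/j)^\alpha e^{-\kappa\Delta_{ij}}.$$

Take $U=[v_1,\dots,v_n,0,\dots,0]$. A class $i>n$ has loss at most $L+2M\le3M$. For a class $i\le n$, the zero columns add at most $Ke^{-(\alpha+1)L}=K^{-\alpha}$ to the loss. It remains to bound
$$H=\sum_i\pi_i\log\Big(1+\sum_{j\ne i}(i/j)^\alpha e^{-\kappa\Delta_{ij}}\Big).$$
This quantity is defined whether or not the event in Lemma 11(c) occurs. We bound its unconditional expectation.

**Splitting the sum.** Write $k=k_0=\varepsilon^{-D}$ and $E_{ij}=e^{-D\|u_i-u_j\|^2/\varepsilon^2}$, so that $\mathbb EE_{ij}\le1/k$ by (7). Let $\chi_j=\exp(-2\alpha D2^a)$ if $j$ has generation $a$ and is not exposed, and let $\chi_j=1$ otherwise. Lemma 11(a) gives
$$e^{-\kappa\Delta_{ij}}\le e^{-\kappa\Delta_{ij}/(4\alpha)}\le\chi_{\max\{i,j\}}E_{ij}.$$
Define
$$X_i=\sum_{j<i}(i/j)^{1/4}E_{ij},\qquad Y_i=\sum_{j>\max\{i,k\}}(i/j)^\alpha E_{ij}.$$

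Since $\log(1+\cdot)$ is subadditive, we may split the inner sum of $H$ into the ranges $j<i$, $\ i<j\le k$ and $j>\max\{i,k\}$. On the first range use
$$\log\Big(1+\sum z_j\Big)\le4\alpha\log\Big(1+\sum z_j^{1/(4\alpha)}\Big).$$
On the second use $\log(1+z)\le z$ and $\pi_i(i/j)^\alpha=\pi_j$. This gives
$$H\le(4\alpha+1)\sum_{j\le k}\pi_j\chi_jX_j+4\alpha\sum_{i>k}\pi_i\log(1+X_i)+\sum_i\pi_i\log(1+Y_i).\tag{9}$$

**The last two sums.** We have $\mathbb EX_i\le2i/k$. Also $\mathbb EY_i\lesssim(i/k)^\alpha$ for $i\le k$, and $\mathbb EY_i\lesssim i/k$ for $i>k$. By Jensen's inequality, the last two sums in (9) have expectation at most a constant times
$$\sum_{i\le k}k^{-\alpha}+\sum_{i>k}i^{-\alpha}\log(1+Ci/k)\lesssim k^{1-\alpha}.$$

**The first sum.** Given $u_j$, the variables $E_{ij}$ with $i<j$ are independent and lie in $[0,1]$. Thus, for $j\le k$,
$$\mathbb EX_j^2\le(2j/k)^2+2j/k\le6.$$
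If $j$ has generation $a$, then Lemma 11(b) and the choice of $q$ give $(\mathbb E\chi_j^2)^{1/2}\le C^D4^{-\alpha aD}$. The total prior mass of generation $a$ is at most a constant times
$$k_{a+1}^{1-\alpha}=k^{1-\alpha}\,4^{(a+1)(\alpha-1)D}.$$
By Cauchy–Schwarz, the first sum in (9) has expectation at most $C^Dk^{1-\alpha}\sum_a4^{-aD}$.

Altogether $\mathbb EH\le C^D\varepsilon^{(\alpha-1)D}$. Since $2\gamma=(\alpha-1)D$, Markov's inequality gives $H\le(C_4\varepsilon)^{2\gamma}$ with probability at least $1-\delta$. ∎

### A.5 Decomposition into Risk Phases

For $L\le t\le K^\alpha L$, write $r=r(t)$ and
$$n_t=(t/r)^{1/\alpha},\qquad G(t)=r^{2-1/\alpha}t^{-(1-1/\alpha)}=r\,n_t^{1-\alpha}=\frac{r^2n_t}t.$$
We have $r(L)\asymp L$. For $m\le\sqrt L$ this follows from $\nu\le1/2$, and for $m>\sqrt L$ it follows from $L^\nu\le L^{4/\sqrt L}\lesssim1$. Since $r(t)/t$ is decreasing and $r\ge L$, we get $1\lesssim n_t\le K$. Also $G(L)\asymp L$.

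**Proposition 13 (Static Bounds).**

*(a) For each $t\in[L,K^\alpha L]$, with probability at least $1-\delta$, there is $U$ with columns of norm $O(r)$ and $\mathcal R(U)+\|U\|^2/(2t)\lesssim G(t)$.*

*(b) For each $A\ge1$ there are $c_1,c>0$, depending also on $A$, with the following property. For each $t\in[L,c_1K^\alpha L]$, with probability at least $1-\delta$, every $W$ with $\|W\|^2\le A\,t\,G(t)$ has $\mathcal R(W)\ge c\,G(t)$.*

*Proof of (a).* Let $n=\lceil n_t\rceil\asymp n_t$. Then
$$nr^2/t\lesssim G,\qquad r\sum_{i>n}\pi_i\lesssim G,\qquad K^{-\alpha}\le G.$$
If $m\le24L$, use Lemma 12 with $\varepsilon=t^{-\nu/2}/C_4$. Then $M\lesssim r$. By (2),
$$(C_4\varepsilon)^{2\gamma}=t^{-\gamma\nu}=(t^\nu)^{2-1/\alpha}t^{-(1-1/\alpha)}\le G.$$

If $m>24L$, use the standard cap bound $\mathbb P(\langle u_i,u_j\rangle>1/2)\le e^{-m/8}$. With probability at least $1-1/K$, all pairwise inner products are at most $1/2$. Take columns $2(\alpha+1)Lu_i$ for $i\le n$ and zero otherwise. The first $n$ classes have loss at most $K^{-\alpha}$, and the others have loss $O(L)$.

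*Proof of (b).* Let $A_0$ be a large constant. We will then choose $A_1$ large in terms of $A$ and $A_0$, and finally $c_1$ small. Put $n=\lceil A_1n_t\rceil$. Since $n_t\le c_1^{1/\alpha}K$, we may assume $n\le K$. The norm assumption gives
$$\sqrt n\,\|W\|\le nr\sqrt{A/A_1}.\tag{10}$$

**Case 1: $r\le A_0L$.** For $A_1$ large, (5) and (10) give $\mathcal R(W)\gtrsim\pi_nnr\asymp G$.

In the remaining cases $r>A_0L$. Then $t^\nu\ge A_0-1$ and $r\le2mt^\nu$. Since $\nu\le1/2$ and $1/\nu\ge\alpha D/2$,
$$n_t\ge\Big(\frac{\sqrt t}{2m}\Big)^{1/\alpha}\ge\frac{(A_0-1)^{D/4}}{2m}.$$
Choose $A_0$ so that the right side is at least $C_2^m$ for all $m\ge2$, and so that $A_0-1\ge2C_1$. We may then work on the event where (6) holds.

**Case 2: $\omega(W)>Dt^\nu/(2C_1)$.** Here $\omega(W)\gtrsim r$. For $A_1$ large, (6) and (10) give $\mathcal R(W)\gtrsim\pi_nnr\asymp G$.

**Case 3: $\omega(W)\le Dt^\nu/(2C_1)$.** By Lemma 9, at most $k=(t^\nu/2)^{D/2}\ge1$ classes are recovered. By (2) and $r\le2mt^\nu$,
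$$k^{1-\alpha}=2^\gamma t^{-\gamma\nu}\gtrsim m^2t^{-\gamma\nu}\gtrsim G.$$
Since $G\ge n_t^{1-\alpha}$, this also shows $k\lesssim n_t$. So $k\le K/2$ when $c_1$ is small, and (4) gives $\mathcal R(W)\gtrsim G$. ∎

*Proof of Theorem 1.* For $t\ge L$, Proposition 13(a) and Lemma 8 give $\mathcal R(t)\lesssim G(t)$ and $\|W(t)\|^2\le AtG(t)$ for some constant $A$. Proposition 13(b) gives the matching lower bound.

For $t\le L$, the choice $U=0$ gives $\mathcal R(t)\le L$ and $\|W(t)\|^2\le8L^2\lesssim L\,G(L)$. Apply Proposition 13(b) at time $L$. ∎

*Proof of Corollary 2.* If $m\gtrsim\log t$, then $t^\nu\lesssim1$ and $r(t)\asymp L$. If $z=m/L\to0$ and $t=K^b$, then $r(t)/L\ge ze^{cb/z}\to\infty$. ∎

*Proof of Theorem 3.* The first two phases follow from Theorem 1. For $L^{1/\nu}\le t\le T_2$, define
$$\bar r=\begin{cases}t^\nu,&t\le T_1,\\ (t/K)^{1/(\gamma+2)},&t\ge T_1,\end{cases}\qquad n=\min\big\{K,\lceil(t/\bar r)^{1/\alpha}\rceil\big\}.$$
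We must show $\mathcal R(t)\asymp\bar r^{-\gamma}$.

By (2), the two expressions for $\bar r$ agree at $T_1$, and $n=K$ from then on. We have $L\le\bar r\le c_2^{1/(\gamma+2)}K^{2/D}$, and $n\ge C_2^m$ for large $K$. In both ranges,
$$\frac{n\bar r^2}t\asymp\bar r^{-\gamma},\qquad\bar r\sum_{i>n}\pi_i\lesssim\bar r^{-\gamma}\lesssim\bar r\,n^{1-\alpha},\qquad K^{-\alpha}\le\bar r^{-\gamma}.$$
Lemma 12 with $\varepsilon=\bar r^{-1/2}$, followed by Lemma 8, yields
$$\mathcal R(t)\lesssim\bar r^{-\gamma},\qquad\|W(t)\|^2\lesssim n\bar r^2.\tag{11}$$

Substituting (11) into (6) gives $\omega(W(t))\lesssim\bar r$. By Lemma 9, the number $k$ of recovered classes is $O(\bar r^{D/2})$, which is at most $K/2$ when $c_2$ is small. By (4) and (11),
$$\bar r^{-\gamma}\lesssim(k+1)^{1-\alpha}\lesssim\mathcal R(t)\lesssim\bar r^{-\gamma}.$$
This proves both the risk estimate and the class count. ∎

### A.6 The Noisy Case

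*Proof of Proposition 4.* Let $\mathcal R'$ be the noisy risk. Since $1+\sum z_j^\lambda\le(1+\sum z_j)^\lambda$ for $\lambda\ge1$, we have $\ell_i(\lambda W)\le\lambda\ell_i(W)$ for such $\lambda$.

Suppose the columns of $W$ have norm at most $M$. As in [TWTE26, Appendix A.2],
$$\ell_i(a_iW)\le\mathbb E[-\log p_i(x)\mid y=i]\le\log\Big(1+e^{2\sigma^2M^2}\big(e^{\ell_i(a_iW)}-1\big)\Big)\le e^{2\sigma^2M^2}\ell_i(a_iW).$$
The first step uses convexity of the loss in $x$. The second uses concavity of the logarithm and sub-Gaussianity.

The left inequality gives $\mathcal R(2W)\le4\mathcal R'(W)$ for every $W$. For the matrix $U$ of Proposition 13(a), the right inequality gives $\mathcal R'(2U)\lesssim\mathcal R(U)$, because $\sigma r(t)\le1$.

Apply Lemma 8 to $\mathcal R'$ with comparator $2U$. The noisy flow then has $\mathcal R'(W(t))\lesssim G(t)$ and $\|W(t)\|^2\lesssim tG(t)$. Proposition 13(b), applied to $2W(t)$, gives the lower bound. For $t\le L$, use $U=0$ as before. ∎

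### A.7 Learned Features

*Proof of Theorem 5, part 1.* Apply (3) and Cauchy–Schwarz on dyadic intervals:
$$\|W(t)\|\le\sum_{j\ge1}\sqrt{2^{-j}t\;\mathcal R(2^{-j}t)}\lesssim\sqrt{A\,t^{1-b}}.$$
Let $k=\lceil t^{1/(\alpha+4/D)}\rceil$. The range of $t$ ensures $C_1^{D/2}<k\le K/4$. Moreover,
$$k^{1-\alpha}\asymp t^{-\beta_m^\star},\qquad k^{1+4/D}\asymp t^{1-\beta_m^\star}.$$

Suppose at least $2k$ of the first $4k$ classes have conditional loss above $\log2$. Then $At^{-b}\ge\mathcal R(t)\gtrsim k^{1-\alpha}$, which gives the claim.

Otherwise, at least $2k$ classes receive probability at least $1/2$ at some point of the unit ball. Among them is a set $I$ of $k$ classes with $\|w_i\|\le\|W(t)\|/\sqrt k$. Since $k>C_1^{D/2}$, Lemma 9 forces
$$\|W(t)\|/\sqrt k\ge\omega_I\ge Dk^{2/D}/C_1.$$
Hence $At^{1-b}\gtrsim k^{1+4/D}$, which again gives the claim.

*Proof of part 2.* Let $N=\lceil\log_2(K+1)\rceil$. For each $a\in[N]$, assign the classes $2^{a-1}\le i<2^a$ to distinct points $z_i$ of a grid with spacing $\gtrsim2^{-a/D}/N$ in the slab
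$$\Big[\frac{2a-1}{2N},\frac aN\Big]\times[0,1]^{D-1}.$$
Put $u_i=(1,z_i)/\|(1,z_i)\|$. This map is bi-Lipschitz on the unit cube.

Given $t$, choose $a\in[N]$ with $k=2^a\asymp t^{1/(\alpha+4/D)}$. The vectors $u_i$ with $i<k$ are separated by $\gtrsim k^{-1/D}/L$. The vector $v=(a/N,-1,0,\dots,0)$ satisfies $\langle v,u_i\rangle\ge0$ for $i<k$, and $\langle v,u_i\rangle\le-c/L$ for $i\ge k$.

Let $U$ have columns $CL^3k^{2/D}(u_i+Lv/c)$ for $i<k$, and zero columns otherwise. For large $C$, each class $i<k$ has margin at least $(\alpha+1)L$, and so has loss at most $K^{-\alpha}$. Every other class sees only nonpositive logits while its own logit is zero, so its loss is at most $L$. Lemma 8 gives
$$\mathcal R(t)\lesssim K^{-\alpha}+Lk^{1-\alpha}+L^8k^{1+4/D}/t\lesssim L^8\,t^{-\beta_m^\star}.\qquad∎$$

## B Proof for Compute-Optimal Scaling

*Proof of Corollary 6.* For every $m$, the time $t=\mathcal C/(mK)$ lies in the range of Theorem 1. Widths for which $t<L$ have risk of order $L$ and are not optimal.

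For the other widths, put $z=m/L$. The ratio of $G(t)$ to $L^{3-2/\alpha}(K/\mathcal C)^{1-1/\alpha}$ equals
$$\big(r(t)/L\big)^{2-1/\alpha}\,z^{1-1/\alpha}.$$
If $z\gtrsim1$, then $r(t)\asymp L$ and the ratio is of order $z^{1-1/\alpha}$. If $z\le1$, then $\log t\gtrsim L$, so $t^\nu\ge e^{c/z}$ and the ratio is at least $z^2e^{c/z}$.

The ratio is thus bounded below for all $z$. It is bounded above exactly when $z$ stays away from $0$ and $\infty$. ∎

## C Proofs for Online SGD

**Lemma 14 (Stochastic Comparison).** *Let $\eta\le1/2$ and $t=\eta T$. For any $U$, put $F=\mathcal R(U)+\|U\|^2/(2t)$. Conditionally on the sketch,*
$$\mathbb E\mathcal R(\overline W)\le2F,\qquad\mathbb E\mathcal R(W^{(T)})\le2(eT)^\eta F,\qquad\max\big\{\mathbb E\|\overline W\|^2,\ \mathbb E\|W^{(T)}\|^2\big\}\le8tF.$$

*Proof.* Write $R_s=\mathbb E\mathcal R(W^{(s)})$. The inputs have unit norm, so
$$\|\nabla\ell_i\|^2\le2(1-p_i(u_i))^2\le2\ell_i.$$
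Together with convexity, this gives
$$\mathbb E\|W^{(s+1)}-U\|^2\le\mathbb E\|W^{(s)}-U\|^2-2\eta(1-\eta)R_s+2\eta\,\mathcal R(U).\tag{12}$$
Summing (12) shows $\mathbb E\|W^{(s)}-U\|^2\le2tF$ for $s\le T$. Since $\|U\|^2\le2tF$, the norm bounds follow.

Let $\bar R_j$ be the average of $R_j,\dots,R_T$. Summing (12) over $0\le s\le T$ gives $\bar R_0\le2F$. By convexity, $\mathbb E\mathcal R(\overline W)\le2F$.

For the last iterate, condition on $W^{(j)}$ and sum (12) over $j\le s\le T$ with $U=W^{(j)}$. Taking expectations gives $(1-\eta)\bar R_j\le R_j$. Hence, for $j<T$,
$$\bar R_{j+1}=\frac{(T-j+1)\bar R_j-R_j}{T-j}\le\Big(1+\frac\eta{T-j}\Big)\bar R_j.$$
Multiplying these inequalities yields $R_T=\bar R_T\le(eT)^\eta\bar R_0$. ∎

*Proof of Theorem 7.* The proofs of Theorems 1 and 3 use gradient flow only through the bounds $\mathcal R(W)\lesssim F$ and $\|W\|^2\lesssim tF$ of Lemma 8. Their comparators depend only on the sketch, and their lower bounds hold simultaneously for all $W$.

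By Lemma 14 and Markov's inequality, $\overline W$ satisfies these two bounds with probability at least $1-\delta$. So does $W^{(T)}$ when $\eta\le1/\log(eT)$, since then $(eT)^\eta\le e$. The same proofs therefore apply to both. ∎
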